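\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\WL}{\mathcal{W}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\Am}{\mathsf{A}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Mm}{\mathsf{M}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\title{An exact Benamou--Brenier formula with logarithmically many steps}
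\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for Wasserstein gradient flows built on the Benamou--Brenier formula carry an extra time dimension and only approximate the Wasserstein distance. We show that this dimension can be replaced by a list of dyadic scales. The result is a new formula for the squared distance, as a linear program with one continuity equation per coordinate and one further inequality per coordinate and scale. For arbitrary probability measures on $[0,1]^d$, keeping $L$ scales produces an error of at most $d\,4^{-L-1}$. For measures on a grid with $n$ points, the formula is exact and has $O(n\log n)$ unknowns, constraints, and nonzero coefficients. The smallest exact formulation previously available had $d\,n^{1+1/d}$ unknowns. We prove that our number of inequalities per grid point is optimal, up to a factor $2+o(1)$, among translation invariant linear programs.

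We then build a primal dual method on this formula. It preserves mass and positivity, inverts no matrix, and solves a fully discrete JKO step or a barycenter problem to accuracy $\varepsilon$ in $O(d\log^2 n/\varepsilon)$ iterations, with no smoothness or positivity assumption on the data.
\end{abstract}

\section{Introduction}

Many models of porous media, swarming, and crowd motion take the form
\begin{equation}\label{pde}
\partial_t\rho=\nabla\cdot\big(\rho\,\nabla(U'(\rho)+V+W*\rho)\big)\quad\text{in }\Omega=[0,1]^d,
\end{equation}
with no flux through the boundary. Such an equation is the gradient flow of
\[
\E(\rho)=\int_\Omega \big(U(\rho)+V\rho\big)+\frac12\int_\Omega (W*\rho)\rho
\]
for the Wasserstein distance. Here $\dW^2(\mu,\nu)$ is the least value of $\int|x-y|^2\rd\gamma$ over couplings $\gamma$ of two nonnegative measures of equal mass. The scheme of Jordan, Kinderlehrer, and Otto (JKO) \cite{JKO} advances a probability measure $\mu$ by a time step $\tau$ through
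\begin{equation}\label{jko}
J_\tau\mu\in\argmin_{\rho\in\PP(\Omega)}\big\{\dW^2(\mu,\rho)+2\tau\E(\rho)\big\}.
\end{equation}
Since $\rho$ is unknown, one wants a small convex program that represents $\dW^2$ for all marginals at once. The usual choice is the formula of Benamou and Brenier \cite{BB},
\begin{equation}\label{bb}
\dW^2(\mu,\nu)=\min\Big\{\int_0^1\!\!\int\frac{|m|^2}{\rho}\ :\ \partial_t\rho+\nabla\cdot m=0,\ \rho(0)=\mu,\ \rho(1)=\nu\Big\}.
\end{equation}

Carrillo, Craig, Wang, and Wei \cite{CCWW} discretize \eqref{jko}--\eqref{bb} by finite differences and solve the result by a primal dual method that needs no matrix inversion. Their work also exposes three costs of \eqref{bb}. It adds a time dimension, which, as they note, the earth mover's distance does not require. Its discretization smears discontinuous profiles, and their convergence theorem assumes a smooth, positive minimizer. Finally, a single solve may take $10^5$ iterations. We ask whether these costs belong to the Wasserstein distance itself or only to the representation \eqref{bb}.

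\subsection{Summary of approach}

We move mass along one coordinate at a time, with a single continuity equation for each coordinate. The flux in this equation determines how much mass moves, but not how fast. To measure speed, we test the Courant--Friedrichs--Lewy (CFL) condition, which asks that no more mass leave an interval than it contains, on intervals of length $\frac12,\frac14,\frac18,\dots$ in turn. At each scale we record the violation and subtract it from the flux. Our main result is that the least weighted sum of the violations is exactly $\dW^2$.

Section~\ref{sec:method} describes the formulation and the algorithm. Section~\ref{sec:conv} proves the formula in the continuum (Theorem~\ref{thm:cont}), its exactness on grids (Theorem~\ref{thm:grid}), and the iteration bound (Theorem~\ref{thm:alg}). Section~\ref{sec:sharp} contains the lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:flow}).

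\subsection{Details of approach and comparison with previous work}

\subsubsection{Formulations of the Wasserstein distance on a grid}

On a grid with $n$ points, Kantorovich's linear program has $n^2$ unknowns. For the cost $\|x-y\|_1$, this drops to $O(dn)$ \cite{LO}. For the quadratic cost, Auricchio, Bassetti, Gualandi, and Veneroni \cite{ABGV} reach $d\,n^{1+1/d}$ by moving one coordinate at a time, an idea that we borrow. To our knowledge this is the smallest exact formulation in the literature, and it is the one used in recent work on fully discrete JKO schemes \cite{HS} and on estimation of the distance \cite{JP}. In one dimension it is still quadratic in $n$. Multiscale solvers such as \cite{Sch} select sparse subproblems, but the selection depends on the marginals.

Discretizations of \eqref{bb} with $N_t$ inner steps \cite{PPO,BCL,CCWW} have of order $nN_t$ unknowns, which is again $n^{1+1/d}$ when time and space are resolved equally. They are not exact. Suitable versions converge for all measures \cite{Lav}, and the known rates are algebraic \cite{IL}. With $N_t=1$ one obtains a linearization of the distance \cite{LLW,CGT}, which is intended for small displacements.

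\subsubsection{Sorting networks}

In one dimension, optimal transport amounts to merging two sorted lists, the values of the two cumulative distribution functions. Our constraints encode Batcher's odd-even merging network \cite{Bat,Knu}. Goemans \cite{Goe} discovered that the comparators of a sorting network can be relaxed to linear inequalities without loss, and used this to describe the permutahedron. Step 3 in the proof of Lemma~\ref{lem:1d} is a quantitative form of his argument. For fields that are constant in space, our recursion reduces to the known construction of a parabola by repeated folding \cite{BFMP,Yar}, which has its origin in \cite{BN}. What is new is that the same folds, once staggered in space, give the Wasserstein distance between arbitrary measures.

\subsubsection{First order methods}

The step sizes of the methods \cite{CP,Yan} used in \cite{CCWW} are limited by the norm of a finite difference operator. For the earth mover's distance, this dependence on the grid can be removed by solving a Poisson equation in each iteration \cite{JLLO}. Entropic methods \cite{Cut,Sol} exploit the grid through convolutions, with kernels whose entries become exponentially small as the accuracy increases.

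Sherman's area convex regularizer \cite{She} gives $\tilde O(1/\varepsilon)$ iterations for transport \cite{JST} and for barycenters \cite{DT}, where $\tilde O$ hides logarithms. Those algorithms act on plans with $n^2$ entries. Our iteration uses the same regularizer with the extrapolation of \cite{CP}, and it is close to the explicit method of \cite{JT}. We include its analysis because we need a general convex energy. The gain comes from the formulation, which is both small and stable in $\ell^1$.

\subsection{Contribution}

Our main results are the following.
\begin{itemize}
\item We prove a linear, Eulerian formula for $\dW^2$ whose truncation error decays exponentially in the number of inner steps, for all measures.
\item On a grid, the formula is exact and has size $O(n\log n)$, with a constant independent of $d$. It may be substituted for $\dW^2$ in any minimization problem where this term has a positive weight.
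\item Among translation invariant linear programs, this size is optimal up to a factor $2+o(1)$. Translation invariant programs that move particles along paths cannot attain it.
\item We give a primal dual method for JKO steps and barycenters whose iteration count depends on the grid only through $\log^2 n$.
\end{itemize}
Our results are theoretical, and we report no simulations. We do not know whether the logarithm can be removed by giving up translation invariance.

\section{Numerical method}\label{sec:method}

\subsection{Dyadic formulation of the Wasserstein distance}

Let $s_\ell=2^{-\ell}$, and let $e_1,\dots,e_d$ be the coordinate vectors. We write measures as if they had densities.

\begin{problem}[Dyadic formulation]\label{P1}
Given $\mu,\nu\in\PP(\Omega)$ and $L\in\{1,2,\dots,\infty\}$, set $h=2^{-L}$ and minimize
\begin{equation}\label{cost}
\K_L=\sum_{i=1}^d\int\Big(h\,(a^i_0+b^i_0)+\sum_{\ell=1}^L(4s_\ell-2h)\,m^i_\ell\Big)
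\end{equation}
over compactly supported finite measures $\rho^i,a^i_0,b^i_0,m^i_\ell\ge0$ on $\R^d$ with $\rho^0=\mu$ and $\rho^d=\nu$. The signed measures $a^i_\ell,b^i_\ell$ are defined recursively by
\begin{equation}\label{rec}
a^i_\ell(x+s_\ell e_i)=a^i_{\ell-1}(x+s_\ell e_i)-m^i_\ell(x),\qquad b^i_\ell(x)=b^i_{\ell-1}(x)-m^i_\ell(x),
\end{equation}
and the constraints are, for all $i$ and all finite $1\le\ell\le L$,
\begin{gather}
\rho^i-\rho^{i-1}+\partial_i(a^i_0-b^i_0)=0,\label{C1}\\
a^i_{\ell-1}(x+s_\ell e_i)+b^i_{\ell-1}(x)\le\int_0^{s_\ell}\rho^{i-1}(x+te_i)\rd t+m^i_\ell(x),\label{C2}\\
a^i_\ell+b^i_\ell\ge0.\label{C3}
\end{gather}
We denote the infimum by $\WL_L(\mu,\nu)$.
\end{problem}

The fields $a^i_0$ and $b^i_0$ are the forward and backward fluxes in direction $e_i$. The left side of \eqref{C2} is the remaining outflow from the interval between $x$ and $x+s_\ell e_i$, so $m^i_\ell$ bounds the violation of the CFL condition on that interval. For $L=\infty$, the objective is simply $4\sum_{i,\ell}s_\ell\int m^i_\ell$.

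\begin{remark}[relation to the kinetic energy]
Suppose formally that $d=1$ and all fields are constant, and put $\omega_\ell=a_\ell+b_\ell$, with $\omega_0\le\rho$. Choosing each $m_\ell$ as small as possible gives $m_\ell=(\omega_{\ell-1}-s_\ell\rho)_+$. Then $0\le\omega_\ell\le s_\ell\rho$ and $\omega_{\ell-1}^2-\omega_\ell^2=4s_\ell\rho\,m_\ell$. Hence $4\sum_\ell s_\ell m_\ell=\omega_0^2/\rho$, which is the integrand of \eqref{bb}.
\end{remark}

\subsection{Fully discrete formulation and JKO step}

Let $L<\infty$, $\Omega^h=\Omega\cap h\Z^d$, and $n=|\Omega^h|=(2^L+1)^d$. Note that $dL\le\log_2n$. We identify a measure on $h\Z^d$ with its point masses and define the cumulative sum
\[
\Cm_i\rho(x)=h\sum_{k\ge0}\rho(x-khe_i).
\]
The \emph{lattice problem} is Problem~\ref{P1} for finitely supported fields on $h\Z^d$, with two changes. The derivative $\partial_if$ becomes $(f(x)-f(x-he_i))/h$, and the integral in \eqref{C2} becomes $\Cm_i\rho^{i-1}(x+s_\ell e_i)-\Cm_i\rho^{i-1}(x)$. For computation, we restrict the fields to the cube. Constraint \eqref{C3} then turns out to be unnecessary.

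\begin{problem}[Discrete dyadic formulation]\label{P2}
Given $\mu,\nu\in\PP(\Omega^h)$, minimize \eqref{cost} over nonnegative fields
\[
\rho^i\text{ on }\Omega^h,\qquad a^i_0,b^i_0\text{ on }E^i=\{x\in\Omega^h:x_i<1\},\qquad m^i_\ell\text{ on }E^i_\ell=\{x\in\Omega^h:x_i+s_\ell<1\},
\]
extended by zero, with $\rho^0=\mu$ and $\rho^d=\nu$. With $a^i_\ell,b^i_\ell$ given by \eqref{rec}, the constraints are
\begin{gather}
a^i_0-b^i_0=\Cm_i(\rho^{i-1}-\rho^i)\quad\text{on }E^i,\label{D1}\\
\textstyle\sum_{x\in\Gamma}(\rho^{i-1}-\rho^i)(x)=0\quad\text{for each grid line $\Gamma$ parallel to }e_i,\label{D2}\\
a^i_{\ell-1}(x+s_\ell e_i)+b^i_{\ell-1}(x)\le\Cm_i\rho^{i-1}(x+s_\ell e_i)-\Cm_i\rho^{i-1}(x)+m^i_\ell(x)\quad\text{on }E^i_\ell.\label{D3}
\end{gather}
\end{problem}

\begin{remark}[size]\label{rem:size}
Problem~\ref{P2} has at most $d(L+3)n\le n\log_2n+3dn$ unknowns. If $a^i_\ell$, $b^i_\ell$, and the cumulative sums are kept as unknowns, there are $O(n\log n)$ constraints with at most five terms each. On a $1025\times1025$ grid, Problem~\ref{P2} has fewer than $3\cdot10^7$ unknowns, against $2\cdot10^9$ for \cite{ABGV} and $10^{12}$ for Kantorovich's program.
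\end{remark}

We consider discrete energies
\[
\E^h(\rho)=\G(\rho)+\frac12\sum_{x,y\in\Omega^h}W(x-y)\rho(x)\rho(y).
\]
For equation \eqref{pde}, we take $\G(\rho)=\sum_x\big(h^dU(\rho(x)/h^d)+V(x)\rho(x)\big)$. To compute a distance, we take $W=0$, and we let $\G$ be zero at the target measure and $+\infty$ elsewhere.

\begin{problem}[Fully discrete JKO step]\label{P3}
Given $\mu\in\PP(\Omega^h)$ and $\tau>0$, minimize $\J(\rho)=\dW^2(\mu,\rho)+2\tau\E^h(\rho)$ over $\rho\in\PP(\Omega^h)$.
\end{problem}

For $W=0$, this is the scheme of Hraivoronska and Santambrogio \cite{HS}, who study its convergence to \eqref{pde} as $\tau\to0$ and $h/\tau\to0$. By Theorem~\ref{thm:grid}, it is equivalent to Problem~\ref{P2} with $\rho^d$ left free and $2\tau\E^h(\rho^d)$ added to the objective.

\subsection{Primal dual algorithm}

Let $u\ge0$ collect $\rho^0,\dots,\rho^d$ and all $a^i_0,b^i_0,m^i_\ell$. Eliminate $a^i_\ell,b^i_\ell$ by \eqref{rec} and write each equality as two inequalities. Then \eqref{D1}--\eqref{D3} read $\Mm u\le0$.

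The absolute values in a column of $\Mm$ sum to at most $4+4+1$ for a density, $L+2$ for a flux, and $2L-1$ for $m^i_\ell$. We therefore set
\[
\Am=\Mm/(2L+7),\qquad \Pm=|\Am|\ \text{ (entrywise)},\qquad S=(d+4)(2L+7),
\]
so that the column sums of $\Pm$ are at most one. We split the objective, divided by $S$, into
\[
\Phi(u)=\frac{\K_L(u)+2\tau\G(\rho^d)}{S},\qquad f(u)=\frac{\tau}{S}\sum_{x,y}W(x-y)\rho^d(x)\rho^d(y),
\]
with $\Phi(u)=+\infty$ unless $u\ge0$, $\rho^0=\mu$, and $\rho^d\in\PP(\Omega^h)$. We delete the coordinates that vanish on all of $\dom\Phi$, and then any zero rows of $\Am$. Finally, let
\[
H(v|u)=\sum_j\Big(v_j\log\frac{v_j}{u_j}-v_j+u_j\Big),\qquad \beta=\frac{2\tau\|W\|_\infty}{S},\qquad \lambda=21+\beta.
\]

\begin{algorithm}[Primal dual method for one JKO step]\label{alg}
Let each density in $u^0$ be the uniform probability vector on its remaining coordinates, and let the other entries of $u^0$ be $1/n$. Let $\phi^{-1}=\phi^0=0$. For $k=0,\dots,T-1$, compute
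\begin{align*}
g^k&=\nabla f(u^k)+\Am^t(2\phi^k-\phi^{k-1})+\tfrac12\Pm^t\big((\phi^k)^2-(\phi^{k-1})^2\big),\\
u^{k+1}&=\argmin_u\big\{\Phi(u)+\ip{g^k}{u}+\lambda H(u|u^k)\big\},\\
\phi^{k+1}&=\mathrm{Proj}_{[0,1]}\Big(\frac{\phi^k\,\Pm u^k+\Am u^{k+1}}{\Pm u^{k+1}}\Big),
\end{align*}
where products, quotients, and the projection act entrywise. Return the component $\bar\rho=\bar\rho^{\,d}$ of the average $\bar u=\frac1T\sum_{k=1}^Tu^k$.
\end{algorithm}

The matrices $\Am$, $\Pm$, and their transposes are applied in $O(n\log n)$ operations, by running sums along grid lines and over scales. For every block except $\rho^0$ and $\rho^d$, the primal step multiplies each entry by an exponential.

The step for $\rho^d$ is an entropic proximal step for $\G$. It is explicit for a drift with linear diffusion and for a prescribed target. For general $U$, it consists of one scalar problem per grid point, coupled only through the multiplier of the mass constraint. The gradient of $f$ is one convolution.

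\section{Exactness and convergence}\label{sec:conv}

\subsection{Hypotheses}

Theorems~\ref{thm:cont} and~\ref{thm:grid} hold for all probability measures. For the convergence of Algorithm~\ref{alg}, we assume:
\begin{itemize}
\item[(H1)] $\G$ is proper, convex, and lower semicontinuous on $\PP(\Omega^h)$.
\item[(H2)] $W$ is bounded and even, and the interaction energy is convex on $\PP(\Omega^h)$.
\end{itemize}
Convexity of the energy is also assumed in the convergence result for the splitting method in \cite{CCWW}. We do not need its assumption of a Lipschitz gradient, so the entropy and hard density constraints are allowed.

\subsection{Construction of admissible fields}

For $h>0$, let $c_h$ be the piecewise affine function that agrees with $t^2$ on $h\Z$. Thus
\begin{equation}\label{ch}
0\le c_h(t)-t^2\le h^2/4.
\end{equation}

\begin{lemma}[two Dirac masses]\label{lem:dirac}
Let $d=1$ and $X,Y\in[0,1]$, and write $F_X=1_{[X,\infty)}$. For $\ell\ge0$, define
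\[
k_\ell(x)=\Big\lfloor\frac{x-X}{s_\ell}\Big\rfloor+\Big\lfloor\frac{x-Y}{s_\ell}\Big\rfloor,\qquad A_\ell=1_{\{k_\ell\ge0\}},\qquad B_\ell=1_{\{k_\ell\ge-1\}}.
\]
Then $A_0=\min(F_X,F_Y)$, $B_0=\max(F_X,F_Y)$, and for $\ell\ge1$,
\begin{equation}\label{minmax}
B_\ell(x)=\min\{B_{\ell-1}(x),A_{\ell-1}(x+s_\ell)\},\qquad A_\ell(x+s_\ell)=\max\{B_{\ell-1}(x),A_{\ell-1}(x+s_\ell)\}.
\end{equation}
The functions $a_\ell=F_X-A_\ell$, $b_\ell=B_\ell-F_X$, and $m_\ell=B_{\ell-1}-B_\ell$ are admissible in Problem~\ref{P1} for $(\delta_X,\delta_Y)$ and every $L$. Moreover, $m_\ell(x)=0$ unless $x$ and $x+s_\ell$ both lie in $[\min(X,Y),\max(X,Y))$. Finally, $\K_L=c_h(Y-X)$ for finite $L$, and $\K_\infty=(Y-X)^2$.
\end{lemma}

\begin{proof}
If $p,q$ are integers with $|p-q|\le1$, then
\begin{equation}\label{ints}
\min(p,q)\ge0\iff p+q\ge0,\qquad\max(p,q)\ge0\iff p+q\ge-1.
\end{equation}
Applying this to the two summands of $k_0$ gives the formulas for $A_0$ and $B_0$.

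For $\ell\ge1$, let $p,q$ be the two summands of $k_\ell(x)$, and put
\[
p'=k_{\ell-1}(x)+1=\lfloor p/2\rfloor+\lfloor q/2\rfloor+1,\qquad q'=k_{\ell-1}(x+s_\ell)=\lceil p/2\rceil+\lceil q/2\rceil.
\]
Then $|p'-q'|\le1$ and $p'+q'=k_\ell(x)+1=k_\ell(x+s_\ell)-1$. Applying \eqref{ints} to $p',q'$ gives \eqref{minmax}.

By \eqref{minmax},
\[
m_\ell(x)=\big(B_{\ell-1}(x)-A_{\ell-1}(x+s_\ell)\big)_+=(A_\ell-A_{\ell-1})(x+s_\ell).
\]
This gives $m_\ell\ge0$ and \eqref{rec}. It also gives \eqref{C2}, where the integral equals $F_X(x+s_\ell)-F_X(x)$. Since $a_0=(F_X-F_Y)_+$ and $b_0=(F_Y-F_X)_+$, we have \eqref{C1}. Since $a_\ell+b_\ell=1_{\{k_\ell=-1\}}$, we have \eqref{C3}. As $A_\ell$ increases and $B_\ell$ decreases with $\ell$, the condition $m_\ell(x)\ne0$ forces $B_0(x)=1$ and $A_0(x+s_\ell)=0$. This is the claim on the support.

It remains to compute the cost. Summing over the value $p$ of the first summand of $k_\ell$, we find
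\[
\omega_\ell:=\int(a_\ell+b_\ell)=\sum_{p\in\Z}\big(s_\ell-|Y-X-(2p+1)s_\ell|\big)_+=\operatorname{dist}(Y-X,2s_\ell\Z).
\]
Thus $\omega_0=|Y-X|$, and $\omega_\ell$ is either $\omega_{\ell-1}$ or $2s_\ell-\omega_{\ell-1}$. By \eqref{rec}, $\omega_{\ell-1}-\omega_\ell=2\int m_\ell$, so in both cases $\omega_{\ell-1}^2-\omega_\ell^2=4s_\ell\int m_\ell$. Summing over $\ell$ gives $\K_\infty=\omega_0^2$ and
\[
\K_L=h\omega_L+\sum_{\ell\le L}4s_\ell\int m_\ell=(Y-X)^2+\omega_L(h-\omega_L)=c_h(Y-X).\qedhere
\]
\end{proof}

\begin{proposition}[fields from a transport plan]\label{prop:up}
Every coupling $\gamma$ of $\mu,\nu\in\PP(\Omega)$ yields admissible fields for Problem~\ref{P1} with
\[
\K_L=\int\sum_ic_h(y_i-x_i)\rd\gamma\quad(L<\infty),\qquad \K_\infty=\int|x-y|^2\rd\gamma.
\]
If $\mu,\nu\in\PP(\Omega^h)$, it also yields a vector $u$, admissible for both Problem~\ref{P2} and the lattice problem, with $\K_L(u)=\int|x-y|^2\rd\gamma$, $\|u\|_\infty\le1$, and $\|u\|_1\le4d$.
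\end{proposition}

\begin{proof}
The constraints and the cost are linear, so we may treat $\gamma=\delta_{(x,y)}$ and integrate. Let $\rho^i$ be the Dirac mass at $(y_1,\dots,y_i,x_{i+1},\dots,x_d)$. Both $\rho^{i-1}$ and $\rho^i$ lie on one line parallel to $e_i$. On that line, use the functions of Lemma~\ref{lem:dirac}, with $X=x_i$ and $Y=y_i$, as densities with respect to length.

If $x,y\in\Omega^h$, these functions are constant on each interval $[kh,(k+1)h)$ for $\ell\le L$. Multiplying them by $h$ and restricting them to the lattice preserves the constraints and the cost. By Lemma~\ref{lem:dirac}, they are supported in $E^i$ and $E^i_\ell$. In each direction, the fluxes have total mass $\omega_0\le1$, and the $m^i_\ell$ have total mass $(\omega_0-\omega_L)/2\le1/2$. The bounds on $u$ follow.
\end{proof}

\subsection{The lower bound in one dimension}

We now show that no admissible fields do better than the ones just constructed. For the algorithm, we also need to allow violated constraints.

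\begin{lemma}\label{lem:1d}
Let $d=1$ and $L<\infty$, and let $\mu,\nu\ge0$ have equal mass on $\{0,h,\dots,Nh\}$. Let $a_0,b_0\ge0$ be supported in $E=\{0,h,\dots,(N-1)h\}$, and let $m_\ell\ge0$ be supported in $E_\ell=\{x\in E:x+s_\ell\in E\}$. Define $a_\ell,b_\ell$ by \eqref{rec}, put $F=\Cm_1\mu$ and $G=\Cm_1\nu$, and let
\begin{align*}
R_1&=\sum_E|a_0-b_0-F+G|,\\
R_2&=\sum_{\ell=1}^L\sum_{x\in E_\ell}\big(a_{\ell-1}(x+s_\ell)+b_{\ell-1}(x)-F(x+s_\ell)+F(x)-m_\ell(x)\big)_+.
\end{align*}
\begin{itemize}
\item[(a)] If $Nh\le1$, then $\dW^2(\mu,\nu)\le\K_L+4(R_1+R_2)$.
\item[(b)] For any $N$, if $R_1=R_2=0$ and $a_L+b_L\ge0$, then $\dW^2(\mu,\nu)\le\K_L$.
\end{itemize}
\end{lemma}

\begin{proof}
For functions $A,B$ on $E$, write $[A,B]=(A(0),B(0),A(h),B(h),\dots)\in\R^{2N}$, and let $\iota=(1,2,\dots,2N)$.

A \emph{move} of size $m\ge0$ on positions $p<q$ of a vector $z$ subtracts $m$ from $z_p$ and adds it to $z_q$. Its \emph{defect} is $(z_p-z_q-m)_+$, evaluated before the move. A \emph{comparator} is the move of size $(z_p-z_q)_+$, which puts the two entries in order.

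We use the following schedule. Round $0$ acts on the positions of $(A(x),B(x))$ for $x\in E$, where $q-p=1$. For $\ell=1,\dots,L$, round $\ell$ acts on the positions of $(B(x),A(x+s_\ell))$ for $x\in E_\ell$, where $q-p=2s_\ell/h-1$. The pairs within a round are disjoint.

\emph{Step 1: the distance.} Let $z=[F,G]$, and let $\pi_p$ be the rank of $z_p$, with ties broken by position. We claim that
\begin{equation}\label{dist}
\dW^2(\mu,\nu)=2h\ip{\pi-\iota}{z}-h\sum_E(F-G).
\end{equation}
Since $\pi_p-p=\#\{q>p:\pi_q<\pi_p\}-\#\{q<p:\pi_q>\pi_p\}$, we have
\[
\ip{\pi-\iota}{z}=\sum_{p<q}(z_p-z_q)_+=h\int\#\{p<q:z_p>ht\ge z_q\}\rd t,
\]
where $t$ runs from $0$ to the common mass. Let $X(t),Y(t)$ be the quantile functions of $\mu,\nu$, so that $F(x)>ht$ exactly when $x\ge X(t)$, and likewise for $G$. Put $k(t)=(Y(t)-X(t))/h$.

If $k\ge0$, the pairs counted are $(F(x),G(x'))$ with $X\le x\le x'<Y$. If $k<0$, they are $(G(x),F(x'))$ with $Y\le x<x'<X$. In either case there are $k(k+1)/2$ of them. Also, $\sum_E(F-G)=h\int k$, and $\dW^2(\mu,\nu)=h^2\int k^2$ because the monotone coupling is optimal. This proves \eqref{dist}.

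\emph{Step 2: the cost.} Start from $\tilde z=[F,F-a_0+b_0]$, which satisfies $\|z-\tilde z\|_1=R_1$. Perform moves of size $a_0(x)$ in round $0$ and of size $m_\ell(x)$ in round $\ell$. By \eqref{rec}, the vector after round $\ell$ is $[F-a_\ell,F+b_\ell]$. Call the final vector $z^*$. The defects in round $0$ vanish because $b_0\ge0$, and the other defects sum to $R_2$. Each move increases the scalar product with $\iota$ by $(q-p)m$, so
\begin{equation}\label{costid}
\K_L=2h\ip{\iota}{z^*-\tilde z}-h\sum_E(a_0-b_0).
\end{equation}

\emph{Step 3: comparison.} Alongside each move, apply the comparator on the same positions to the vector of ranks, starting from $\pi$ and ending with a permutation $\pi^*$. Let $\pi'$ and $z'$ be the two vectors before one such step. Their scalar product changes by
\[
(\pi'_q-\pi'_p)\,m\quad\text{if }\pi'_p<\pi'_q,\qquad\qquad(\pi'_p-\pi'_q)(m-z'_p+z'_q)\quad\text{if }\pi'_p>\pi'_q.
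\]
In both cases the change is at least $-2N$ times the defect. Hence
\begin{equation}\label{pairing}
\ip{\pi}{\tilde z}\le\ip{\pi^*}{z^*}+2NR_2.
\end{equation}

\emph{Step 4: the final vectors.} We claim that $\ip{\pi^*}{z^*}\le\ip{\iota}{z^*}$.

In case (a), we show that $\pi^*=\iota$. Since $F$ and $G$ are nondecreasing, the odd entries of $\pi$ increase, and so do the even entries. For each threshold $r$, the zero-one vector $1_{\{\pi>r\}}$ is therefore $[F_X,F_Y]$ for some $X,Y\in\{0,h,\dots,Nh\}\subset[0,1]$. By \eqref{minmax} and the support statement in Lemma~\ref{lem:dirac}, the comparators turn it into $[A_L,B_L]$. This vector is nondecreasing, because $k_L(x+h)=k_L(x)+2$. Comparators commute with thresholding, so $1_{\{\pi^*>r\}}$ is nondecreasing for every $r$. Thus $\pi^*=\iota$.

In case (b), $z^*$ is nondecreasing. Indeed, the entries at $A(x),B(x)$ are in order because $a_L+b_L\ge0$. The entries at $B(x),A(x+h)$ are in order because the moves of round $L$ have no defect. The claim now follows from the rearrangement inequality.

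Combining the claim with \eqref{dist}--\eqref{pairing}, we conclude that
\begin{align*}
\dW^2(\mu,\nu)-\K_L&=2h\big(\ip{\pi-\iota}{z-\tilde z}+\ip{\pi}{\tilde z}-\ip{\iota}{z^*}\big)+h\sum_E(a_0-b_0-F+G)\\
&\le2h(2N-1)R_1+4hNR_2+hR_1\le4Nh\,(R_1+R_2).\qedhere
\end{align*}
\end{proof}

\subsection{Exactness of the formulation}

\begin{theorem}[dyadic formula]\label{thm:cont}
For all $\mu,\nu\in\PP(\Omega)$, Problem~\ref{P1} has a minimizer, and
\[
\WL_\infty(\mu,\nu)=\dW^2(\mu,\nu),\qquad 0\le\WL_L(\mu,\nu)-\dW^2(\mu,\nu)\le d\,4^{-L-1}.
\]
For finite $L$, $\WL_L$ is the optimal transport cost for $\sum_ic_h(y_i-x_i)$.
\end{theorem}

\begin{proof}
Let $L<\infty$. By Proposition~\ref{prop:up} and \eqref{ch}, it suffices to construct, from any admissible fields, a coupling $\gamma$ with $\int\sum_ic_h(y_i-x_i)\rd\gamma\le\K_L$. Convolving all fields with a mollifier preserves the constraints and the cost. We may therefore assume that the fields are smooth and compactly supported in $\R^d$, and pass to a weak limit of the couplings at the end.

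Fix $i$ and a line parallel to $e_i$, identified with $\R$. By \eqref{C1}, the restrictions of $\rho^{i-1}$ and $\rho^i$ to this line have equal mass. Let $X(t),Y(t)$ be their quantile functions.

For $\theta\in[0,h)$, let $\lceil\cdot\rceil_\theta$ denote rounding up to $\theta+h\Z$. Push both restrictions forward by this map, and sample $ha^i_0$, $hb^i_0$, $hm^i_\ell$ on $\theta+h\Z$. By \eqref{C1}--\eqref{C3}, these data satisfy the hypotheses of Lemma~\ref{lem:1d}(b) on a long enough segment. Since rounding is monotone, we obtain
\[
\int\big(\lceil Y(t)\rceil_\theta-\lceil X(t)\rceil_\theta\big)^2\rd t\le h\sum_{\theta+h\Z}\Big(h(a^i_0+b^i_0)+\sum_\ell(4s_\ell-2h)m^i_\ell\Big).
\]
Now average over $\theta$. The right side becomes the integral of the cost density along the line. For fixed $t$, the difference $\lceil Y\rceil_\theta-\lceil X\rceil_\theta$ has mean $Y-X$ and takes values in two consecutive multiples of $h$. Hence the left side becomes $\int c_h(Y(t)-X(t))\rd t$.

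Together, the monotone couplings on these lines form a coupling of $\rho^{i-1}$ and $\rho^i$ that changes only the $i$th coordinate. Gluing the $d$ couplings gives $\gamma$.

Finally, fields admissible for $L=\infty$ are admissible for every finite $L$. So $\dW^2\le\K_L\le\K_\infty+2^{-L}\sum_i\int(a^i_0+b^i_0)$. Letting $L\to\infty$ gives $\dW^2\le\K_\infty$, and Proposition~\ref{prop:up} shows that equality is attained.
\end{proof}

As a consequence, of order $\log(1/\tau)$ inner steps suffice to follow a gradient flow from any initial datum of finite energy.

\begin{corollary}\label{cor:jko}
Let $\E$ be proper, lower semicontinuous, and convex along generalized geodesics on $\PP(\Omega)$, and let $\E(\sigma_0)<\infty$. Let $\sigma_k$ be the iterates of \eqref{jko} from $\sigma_0$, and let $\sigma^L_k$ be iterates of the same scheme with $\WL_L$ in place of $\dW^2$. With $\eta=\sqrt d\,2^{-L-1}$,
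\[
\dW(\sigma_{k+1}^L,J_\tau\sigma^L_k)\le\eta,\qquad \dW(\sigma^L_k,\sigma_k)\le k\eta+\sqrt{2\tau(\E(\sigma_0)-\E(\sigma_k))}.
\]
\end{corollary}

\begin{proof}
The iterates exist because $\WL_L$ is weakly continuous. By \cite[Theorem 4.1.2 and Lemma 9.2.7]{AGS}, all $\mu,\sigma$ of finite energy satisfy
\[
\dW^2(J_\tau\mu,\sigma)\le\dW^2(\mu,\sigma)-\dW^2(\mu,J_\tau\mu)+2\tau\big(\E(\sigma)-\E(J_\tau\mu)\big).
\]
For $(\mu,\sigma)=(\sigma^L_k,\sigma^L_{k+1})$, the right side is at most $\eta^2$ by Theorem~\ref{thm:cont}. Adding the inequalities for the pairs $(\sigma^L_k,\sigma_k)$ and $(\sigma_k,J_\tau\sigma_k^L)$ gives
\[
\dW^2(J_\tau\sigma^L_k,\sigma_{k+1})\le\dW^2(\sigma^L_k,\sigma_k)+2\tau\big(\E(\sigma_k)-\E(\sigma_{k+1})\big).
\]
The second estimate follows by induction and the triangle inequality.
\end{proof}

We turn to the grid. Inequality \eqref{stab} below says that violating the constraints gains little, with a constant that does not depend on $h$.

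\begin{theorem}[exactness on a grid]\label{thm:grid}
For all $\mu,\nu\in\PP(\Omega^h)$, the minimum in Problem~\ref{P2} equals $\dW^2(\mu,\nu)$. Moreover, every $u\ge0$ whose components $\rho^0$ and $\rho^d$ have equal mass satisfies
\begin{equation}\label{stab}
\dW^2(\rho^0,\rho^d)\le\K_L(u)+(d+4)\,\|(\Mm u)_+\|_1.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:up}, it suffices to prove \eqref{stab}. Given $\psi_0:\Omega^h\to\R$, let $\psi_i(y)$ be the minimum of $\psi_{i-1}(x)+|x-y|^2$ over the grid line through $y$ parallel to $e_i$. Then $\psi_d(y)=\min_{x\in\Omega^h}\{\psi_0(x)+|x-y|^2\}$.

By Kantorovich duality, we can choose $\psi_0$ so that
\[
\dW^2(\rho^0,\rho^d)=\ip{\psi_d}{\rho^d}-\ip{\psi_0}{\rho^0}=\sum_{i=1}^d\big(\ip{\psi_i}{\rho^i}-\ip{\psi_{i-1}}{\rho^{i-1}}\big),
\]
and so that $\psi_0(x)=\max_y\{\psi_d(y)-|x-y|^2\}$. The oscillation of $\psi_0$ is then at most $d$. After adding a constant, $0\le\psi_i\le d$ for all $i$.

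Fix $i$ and a grid line $\Gamma$ parallel to $e_i$. Let $R_0$ be the absolute difference between the masses of $\rho^{i-1}$ and $\rho^i$ on $\Gamma$. Add mass $R_0$ to the lighter one at the endpoint $x_i=1$. This changes none of the cumulative sums in \eqref{D1} and \eqref{D3}. Since $\psi_i(y)-\psi_{i-1}(x)\le|x-y|^2$ on $\Gamma\times\Gamma$, Lemma~\ref{lem:1d}(a) gives
\[
\sum_\Gamma\big(\psi_i\rho^i-\psi_{i-1}\rho^{i-1}\big)\le\K_L^\Gamma+4(R_1+R_2)+dR_0.
\]
Here $\K_L^\Gamma$ is the cost on $\Gamma$ of the fields in direction $i$. The quantities $R_0+R_1+R_2$ sum to $\|(\Mm u)_+\|_1$ over all $i$ and $\Gamma$, which proves \eqref{stab}.
\end{proof}

\begin{remark}[plans and geodesics]\label{rem:plan}
Given a minimizer of Problem~\ref{P2}, couple $\rho^{i-1}$ and $\rho^i$ monotonically on each line parallel to $e_i$, and glue these couplings. By Lemma~\ref{lem:1d}(a), the resulting plan costs at most $\K_L$, so it is optimal and determines an exact geodesic. In particular, a discontinuous profile translated by a grid vector is recovered without the smoothing observed in \cite{CCWW}.

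The same gluing, with Lemma~\ref{lem:1d}(b), shows that $\K_L\ge\dW^2(\mu,\nu)$ for all admissible fields of the lattice problem, wherever in $h\Z^d$ the measures are supported.
\end{remark}

\subsection{Convergence of the primal dual algorithm}

\begin{proposition}\label{prop:pd}
Suppose (H1) and (H2) hold, and write $\Psi=\Phi+f$. For every $u\in\dom\Phi$ with $\Am u\le0$, the average in Algorithm~\ref{alg} satisfies
\[
\Psi(\bar u)+\|(\Am\bar u)_+\|_1\le\Psi(u)+\frac{\lambda H(u|u^0)+5\|u\|_1}{T}.
\]
\end{proposition}

\begin{proof}
The convex set $\dom\Phi$ contains a strictly positive vector, and $t\log t$ is superlinear with infinite slope at $0$. So each $u^k$ exists and is strictly positive. Fix $\phi$ with entries in $[0,1]$, and set
\begin{gather*}
w^k=\Pm u^k,\qquad w=\Pm u,\qquad r^k=\Am(u^k-u),\qquad \Delta^k=\phi^k-\phi^{k-1},\\
q^k=\tfrac12(\phi^k)^2,\qquad D_k=\ip{w^k}{(\Delta^k)^2},\qquad Z_k=\ip{w^k}{q^k-\phi\,\phi^k}.
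\end{gather*}

\emph{Primal step.} By (H2) and Pinsker's inequality,
\[
f(u^{k+1})-f(u)\le\ip{\nabla f(u^k)}{u^{k+1}-u}+\beta H(u^{k+1}|u^k).
\]
The optimality condition for $u^{k+1}$ gives
\[
\Phi(u^{k+1})-\Phi(u)+\ip{g^k}{u^{k+1}-u}\le\lambda\big(H(u|u^k)-H(u|u^{k+1})-H(u^{k+1}|u^k)\big).
\]
Adding the two inequalities, we obtain
\begin{multline}\label{primal}
\Psi(u^{k+1})-\Psi(u)+\ip{\phi^k+\Delta^k}{r^{k+1}}\\
\le\lambda H(u|u^k)-\lambda H(u|u^{k+1})-21H(u^{k+1}|u^k)-\ip{q^k-q^{k-1}}{w^{k+1}-w}.
\end{multline}

\emph{Dual step.} The projection defining $\phi^{k+1}$ gives the inequality below, and the equality follows by expanding both sides:
\begin{align}
\ip{\phi-\phi^{k+1}}{\Am u^{k+1}}&\le\ip{\phi-\phi^{k+1}}{w^{k+1}\phi^{k+1}-w^k\phi^k}\notag\\
&=Z_k-Z_{k+1}-\tfrac12D_{k+1}-\ip{w^{k+1}-w^k}{q^k+\phi^k\Delta^{k+1}}.\label{dual}
\end{align}
Since $\ip{\phi^{k+1}}{\Am u}\le0$, we also have
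\begin{equation}\label{extra}
\ip{\phi^{k+1}}{\Am u^{k+1}}-\ip{\phi^k+\Delta^k}{r^{k+1}}\le\ip{\Delta^{k+1}}{r^{k+1}}-\ip{\Delta^k}{r^k}-\ip{\Delta^k}{\Am(u^{k+1}-u^k)}.
\end{equation}

\emph{Summation.} Define
\[
\Lambda_k=\lambda H(u|u^k)+Z_k+\ip{q^{k-1}}{w^k-w}-\ip{\Delta^k}{r^k}.
\]
Adding \eqref{primal}--\eqref{extra} yields
\begin{equation}\label{sum}
\Psi(u^{k+1})-\Psi(u)+\ip{\phi}{\Am u^{k+1}}\le\Lambda_k-\Lambda_{k+1}-21H(u^{k+1}|u^k)-\tfrac12D_{k+1}+\Theta_k,
\end{equation}
where
\begin{align*}
\Theta_k&=-\ip{q^k-q^{k-1}+\phi^k\Delta^{k+1}}{w^{k+1}-w^k}-\ip{\Delta^k}{\Am(u^{k+1}-u^k)}\\
&\le\ip{2|\Delta^k|+|\Delta^{k+1}|}{\Pm|u^{k+1}-u^k|}.
\end{align*}

For numbers $v,v'\ge0$ and $\xi=|\sqrt{v'}-\sqrt v|$, we have $|v'-v|=2\xi\sqrt{\min(v,v')}+\xi^2$. Hence
\[
|t|\,|v'-v|\le\tfrac16\min(v,v')\,t^2+7\xi^2\qquad\text{for }|t|\le1.
\]
Moreover, $\log t\le t-1$ implies $H(v'|v)\ge\sum_j\big(\sqrt{v'_j}-\sqrt{v_j}\big)^2$ for vectors. We apply these bounds entry by entry and use that the column sums of $\Pm$ are at most one. This gives
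\[
\Theta_k\le\tfrac13D_k+\tfrac16D_{k+1}+21H(u^{k+1}|u^k).
\]
The right side of \eqref{sum} is therefore at most $(\Lambda_k+\frac13D_k)-(\Lambda_{k+1}+\frac13D_{k+1})$.

We have $\Lambda_0=\lambda H(u|u^0)$, $D_0=0$, and $D_T\ge0$. The lower bound on $H$ gives $H(u|u^T)\ge\frac12\|u^T\|_1-\|u\|_1$, so
\[
\Lambda_T\ge3H(u|u^T)-\tfrac12\|u^T\|_1-\tfrac12\|u\|_1-\big(\|u^T\|_1+\|u\|_1\big)\ge-5\|u\|_1.
\]
To finish, sum \eqref{sum} over $k<T$, use the convexity of $\Psi$, and maximize over $\phi$.
\end{proof}

\begin{theorem}[iteration bound]\label{thm:alg}
Suppose (H1) and (H2) hold. There is an absolute constant $C$ such that, for every $\mu\in\PP(\Omega^h)$ and $\tau>0$, the output $\bar\rho$ of Algorithm~\ref{alg} is a probability measure with
\[
\J(\bar\rho)-\min\J\le\frac{C\,d\log n\,\big(\log n+\tau\|W\|_\infty\big)}{T}.
\]
Each iteration uses $O(n\log n)$ operations, one convolution with $W$, and one entropic proximal step for $\G$.
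\end{theorem}

\begin{proof}
Let $\rho$ minimize $\J$, and let $u$ be given by Proposition~\ref{prop:up} for an optimal coupling of $\mu$ and $\rho$. Then $\Am u\le0$, $S\Psi(u)=\min\J$, and $\|u\|_1\le4d$. Since $\|u\|_\infty\le1$ and $u^0\ge1/n$,
\[
H(u|u^0)\le\|u\|_1\log n+\|u^0\|_1\le4d\log n+5dL.
\]
The average $\bar u$ lies in $\dom\Phi$, so $\bar\rho^{\,0}=\mu$ and $\bar\rho\in\PP(\Omega^h)$. By \eqref{stab} and Proposition~\ref{prop:pd},
\begin{equation}\label{final}
\J(\bar\rho)\le S\big(\Psi(\bar u)+\|(\Am\bar u)_+\|_1\big)\le\min\J+\frac{(21S+2\tau\|W\|_\infty)H(u|u^0)+20dS}{T}.
\end{equation}
It remains to note that $S\le45dL$ and $dL\le\log_2n$.
\end{proof}

The middle term of \eqref{final} can be computed directly from $\bar u$. For a prescribed target, it approximates the squared distance with the same error bound.

\begin{remark}[barycenters]
The theorem also holds with $\dW^2(\mu,\rho)$ replaced by $\sum_{r=1}^p\alpha_r\dW^2(\mu_r,\rho)$, where $\alpha_r>0$ and $\sum_r\alpha_r=1$. Use one copy of the fields for each $r$, with endpoints $\alpha_r\mu_r$ and $\alpha_r\rho$, and multiply its initial values by $\alpha_r$. The bound on the column sums is unchanged. By homogeneity, so are \eqref{stab} and the bounds on $\|u\|_1$ and $H(u|u^0)$, after summing over $r$. Thus a barycenter on $\Omega^h$ is found to accuracy $\varepsilon$ in $O(p\,d\,n\log^3n/\varepsilon)$ operations. The bound of \cite{DT}, which holds for general costs, is $\tilde O(p\,n^2/\varepsilon)$.
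\end{remark}

\section{Optimality of the formulation}\label{sec:sharp}

We close by asking how many fields an exact scheme needs. We allow any linear constraints that, like finite difference stencils, are the same at every lattice point. Their width and coefficients are unrestricted.

A \emph{translation invariant scheme with $K$ inequalities} consists of a linear space of triples $(\mu,\nu,u)$ of finitely supported functions on $h\Z^d$, where $u$ is vector valued, and a linear cost on that space. Both are invariant under lattice translations. A triple in the space is \emph{admissible} if $\mu,\nu\ge0$ have equal mass and the first $K$ components of $u$ are nonnegative. General inequalities take this form once slack fields are added.

The scheme is \emph{exact} if it has two properties:
\begin{itemize}
\item every admissible triple costs at least $\dW^2(\mu,\nu)$;
\item for all $\mu,\nu\in\PP(\Omega^h)$, some admissible triple costs exactly $\dW^2(\mu,\nu)$.
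\end{itemize}

\begin{theorem}[optimal number of inequalities]\label{thm:lower}
Every exact translation invariant scheme has $K>d(L+1)$. The lattice problem is an exact translation invariant scheme with $K<d(2L+4)$.
\end{theorem}

\begin{proof}
The lattice problem is exact by Proposition~\ref{prop:up} and Remark~\ref{rem:plan}. Constraint \eqref{C3} is needed only for $\ell=L$, since $a^i_\ell+b^i_\ell$ decreases in $\ell$. This leaves $2L+3$ inequalities per direction and $d-1$ for the intermediate densities.

Now consider any exact scheme. For each $z\in h\Z^d\cap[-1,1]^d$, exactness and invariance provide an admissible triple $t^z=(\delta_0,\delta_z,u^z)$ of cost $|z|^2$. Let
\[
\Sigma(z)=\{j\le K:u^z_j\not\equiv0\}.
\]
We show that $\Sigma$ is injective, which gives $2^K\ge(2^{L+1}+1)^d$.

Suppose $\Sigma(z)=\Sigma(z')$. Summing the translates of $t^z$ over a lattice cube $Q$ centered at the origin gives an admissible triple $(1_Q,1_{Q+z},v)$ of cost $|Q||z|^2$. If $Q$ is large, then $z'\in Q+z$, and $v_j>0$ on the support of $u^{z'}_j$ for every $j\le K$. The triple therefore remains admissible when we add $\varepsilon(t^z-t^{z'})$ for small $\varepsilon>0$. Its cost becomes
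\[
|Q||z|^2+\varepsilon(|z|^2-|z'|^2).
\]
Integrating $|y-x|^2\ge2z\cdot(y-x)-|z|^2$ against an optimal coupling shows that the squared distance between its marginals is at least
\[
|Q||z|^2+2\varepsilon\,z\cdot(z-z').
\]
Exactness now gives $|z-z'|^2\le0$.
\end{proof}

Formula \eqref{bb} describes particles that travel along paths. Our last result shows that a linear scheme with this interpretation cannot be as small as ours.

A \emph{particle scheme} is given by a directed graph with $K$ arcs, a source, and a sink. Each arc $e$ has a displacement $\xi_e\in h\Z^d$ and a cost $c_e\in\R$. The unknown $u_e(x)\ge0$ is the flow from $(x,\text{tail of }e)$ to $(x+\xi_e,\text{head of }e)$, and the total cost is $\sum_{e,x}c_eu_e(x)$. Flow is conserved, except that $\mu$ enters at the source and $\nu$ leaves at the sink. The formulation of \cite{ABGV}, extended to the lattice, is such a scheme with $K=d(2^{L+1}+1)$.

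\begin{theorem}[particle schemes]\label{thm:flow}
Every exact particle scheme has $K\ge2^{\sqrt L-2}$. In particular, $K$ cannot be bounded by a power of $\log(1/h)$.
\end{theorem}

\begin{proof}
By exactness, a walk from source to sink with total displacement $\xi$ has total cost $c\ge|\xi|^2$, and circulations have nonnegative cost. Decomposing an optimal flow for $(\delta_0,\delta_\xi)$ into paths and cycles shows that $c=|\xi|^2$ is attained for each $\xi=re_1$ with $r\in h\Z\cap[-1,1]$.

Delete the arcs and vertices that lie on no walk from source to sink, so that at most $K+1$ vertices remain. For $r\in\R$, let
\[
g(r)=\inf_{\text{walks}}\,(c-2r\xi_1)\ge-r^2.
\]
Since $g$ is finite, no cycle has negative weight for any $r$. Hence the infimum is attained among walks with at most $K$ arcs. At each $r\in h\Z\cap[-1,1]$ we have $g(r)=-r^2$, and only walks with $\xi_1=r$ attain this value. So $g$ has more than $2^L$ affine pieces.

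We bound the number of pieces by Gusfield's argument \cite{Gus}. Let $\Pi_j$ be the largest number of pieces of the analogous minimum over walks with at most $2^j$ arcs between two given vertices. Then $\Pi_0\le K+1$. Splitting a walk at its middle vertex writes the next minimum in terms of at most $K+1$ sums, each of two concave functions with at most $\Pi_j$ pieces. Thus $\Pi_{j+1}\le2(K+1)\Pi_j$. Taking $j=\lceil\log_2K\rceil$, we conclude that
\[
2^L\le(2K+2)^{j+1}\le(4K)^{\log_2(4K)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi, and M.~Veneroni, \emph{Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs}, NeurIPS, 2018; arXiv:1805.07416.
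\bibitem{Bat} K.~E. Batcher, \emph{Sorting networks and their applications}, AFIPS Spring Joint Computer Conference, 1968.
\bibitem{BB} J.-D. Benamou and Y.~Brenier, \emph{A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem}, Numer. Math., 84 (2000).
\bibitem{BCL} J.-D. Benamou, G.~Carlier, and M.~Laborde, \emph{An augmented Lagrangian approach to Wasserstein gradient flows and applications}, ESAIM Proc. Surveys, 54 (2016).
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res., 26 (2001).
\bibitem{BFMP} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko, and K.~Pashkovich, \emph{Small extended formulations for cyclic polytopes}, Discrete Comput. Geom., 53 (2015).
\bibitem{CGT} C.~Canc\`es, T.~O. Gallou\"et, and G.~Todeschi, \emph{A variational finite volume scheme for Wasserstein gradient flows}, Numer. Math., 146 (2020).
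\bibitem{CCWW} J.~A. Carrillo, K.~Craig, L.~Wang, and C.~Wei, \emph{Primal dual methods for Wasserstein gradient flows}, Found. Comput. Math., 22 (2022); arXiv:1901.08081.
\bibitem{CP} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011).
\bibitem{Cut} M.~Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, NeurIPS, 2013.
\bibitem{DT} D.~Dvinskikh and D.~Tiapkin, \emph{Improved complexity bounds in Wasserstein barycenter problem}, AISTATS, 2021.
\bibitem{Goe} M.~X. Goemans, \emph{Smallest compact formulation for the permutahedron}, Math. Program., 153 (2015).
\bibitem{Gus} D.~Gusfield, \emph{Sensitivity Analysis for Combinatorial Optimization}, PhD thesis, University of California, Berkeley, 1980.
\bibitem{HS} A.~Hraivoronska and F.~Santambrogio, \emph{Convergence of the fully discrete JKO scheme}, arXiv:2504.13513.
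\bibitem{IL} S.~Ishida and H.~Lavenant, \emph{Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation}, Found. Comput. Math., 2024.
\bibitem{JLLO} M.~Jacobs, F.~L\'eger, W.~Li, and S.~Osher, \emph{Solving large-scale optimization problems with a convergence rate independent of grid size}, SIAM J. Numer. Anal., 57 (2019).
\bibitem{JP} P.~M. Jacobs and J.~M. Phillips, \emph{Optimizing computational-statistical runtime for Wasserstein distance estimation}, arXiv:2605.20122.
\bibitem{JST} A.~Jambulapati, A.~Sidford, and K.~Tian, \emph{A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport}, NeurIPS, 2019.
\bibitem{JT} A.~Jambulapati and K.~Tian, \emph{Revisiting area convexity: faster box-simplex games and spectrahedral generalizations}, NeurIPS, 2023.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal., 29 (1998).
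\bibitem{Knu} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3}, 2nd ed., Addison-Wesley, 1998, Section 5.3.4.
\bibitem{Lav} H.~Lavenant, \emph{Unconditional convergence for discretizations of dynamical optimal transport}, Math. Comp., 90 (2021).
\bibitem{LLW} W.~Li, J.~Lu, and L.~Wang, \emph{Fisher information regularization schemes for Wasserstein gradient flows}, J. Comput. Phys., 416 (2020).
\bibitem{LO} H.~Ling and K.~Okada, \emph{An efficient earth mover's distance algorithm for robust histogram comparison}, IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007).
\bibitem{PPO} N.~Papadakis, G.~Peyr\'e, and E.~Oudet, \emph{Optimal transport with proximal splitting}, SIAM J. Imaging Sci., 7 (2014).
\bibitem{Sch} B.~Schmitzer, \emph{A sparse multiscale algorithm for dense optimal transport}, J. Math. Imaging Vision, 56 (2016).
\bibitem{She} J.~Sherman, \emph{Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow}, STOC, 2017.
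\bibitem{Sol} J.~Solomon et al., \emph{Convolutional Wasserstein distances: efficient optimal transportation on geometric domains}, ACM Trans. Graph., 34 (2015).
\bibitem{Yan} M.~Yan, \emph{A new primal-dual algorithm for minimizing the sum of three functions with a linear operator}, J. Sci. Comput., 76 (2018).
\bibitem{Yar} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017).
\end{thebibliography}

\end{document}
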